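# A LOGARITHMIC LAW FOR WEIGHTED LOCAL LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

Key Words and Phrases: bias reduction; design effect; fixed design; local polynomial estimators; lower bounds.

## ABSTRACT

We determine how unequal positive, nonrandom observation weights must be to reduce the interior bias of the local linear estimator under a regular fixed design. Let $\lambda$ be the smaller of Kish's design effect of the weights and $1+\log(\max w/\min w)$. For a class of kernels that includes the Epanechnikov and the biweight, and for curves with continuous nonvanishing second derivative, the integrated squared bias is at least of order $h^4/\lambda$, provided that $h\lambda$ is small and $nh$ is large. No regularity of the weights is assumed. For $C^3$ curves and $nh^2\ge1$, explicit weights attain this order without changing the order of the variance. For the same kernels we obtain the best worst-case *IMSE* rate over a $C^3$ class under every bound on $\lambda$. If $\max w/\min w$ is limited to a power of $n$, this rate is $n^{-4/5}(\log n)^{-1/5}$.

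## 1. INTRODUCTION

Delicado and del Río (1997) attach an extra weight $w(t_i)$ to each observation in several kernel smoothers. For local polynomial (LP) estimators, their Proposition 4 separates two cases. If the degree is even, a fixed smooth $w$ enters the leading bias term. If it is odd, $w$ appears in the leading term of neither the bias nor the variance. Such estimators are studied further by Einbeck and Augustin (2009). We ask what can be gained in the odd case, and especially by the local linear estimator, when $w$ may be irregular and may change with $n$.

The closest earlier construction is the skewing method of Choi and Hall (1998); see also Cheng et al. (2000). It evaluates a local linear fit away from the center of its window and obtains bias of order $h^3$. For a Gaussian kernel, moving the center amounts to using an exponential weight, and our construction borrows this idea. Hall and Turlach (1999) and Boroumand et al. (2021) reduce bias with weights computed from the data, a possibility not treated here.

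Our main result is a sharp lower bound for arbitrary nonrandom weights, in terms of how unequal they are. We know of no earlier bound of this kind. Section 2 constructs the weights that turn out to be optimal in order, Section 3 states the lower bound, and Section 4 derives the best rates for the integrated mean squared error (*IMSE*).

The model is $Y_i=g(t_i)+e_i$, $i=1,\ldots,n$. The errors are centered and uncorrelated, with variances bounded away from $0$ and $\infty$. The $t_i\in[0,1]$ are distinct, and their empirical distribution function is within $2/n$ of a distribution function with positive Lipschitz density $f$ on $[0,1]$. The kernel $K$ is a symmetric density, Lipschitz on the whole line and positive exactly on $(-1,1)$.

Given a positive function $w$, the weighted LP estimator $\hat g(t)$ is the value of $\beta_0$ at the minimum of

$$\sum_{i=1}^n\Big(Y_i-\sum_{j=0}^p\beta_j(t_i-t)^j\Big)^2K\Big(\frac{t_i-t}{h}\Big)w(t_i).$$

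Fix $0<a<b<1$. The integrated squared bias (*ISB*) and the *IMSE* are taken over $[a,b]$. We consider bandwidths $h\le h_0$ for which the estimator is defined, where $h_0$ is a sufficiently small constant. The letters $c,C$ denote positive constants that do not depend on $n$, $h$ or $w$ and may change from line to line.

With maxima, minima and sums taken over the $n_0$ design points in $[a,b]$, put

$$R(w)=\frac{\max w(t_i)}{\min w(t_i)},\qquad D(w)=\frac{n_0\sum w(t_i)^2}{\big(\sum w(t_i)\big)^2},\qquad \lambda(w)=\min\{1+\log R(w),\,D(w)\}.$$

Here $D(w)$ is the design effect of Kish (1965). Always $\lambda(w)\ge1$, with equality for constant weights.

## 2. PIECEWISE EXPONENTIAL WEIGHTS

Let $p$ be odd. Lemma 1 in the Appendix provides $\theta>0$ such that the least squares approximation of $x^{p+1}$ by polynomials of degree at most $p$, under the measure $K(x)e^{\theta x}dx$, vanishes at $0$. For $T\ge1$ define

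$$w_T(t)=\exp\{\theta\,\mathrm{dist}(t/h,\,2T\mathbb Z)\}.$$

Thus $\log w_T$ is a zigzag with slopes $\pm\theta/h$ and corners at the multiples of $Th$.

**Proposition 1** *Let $p$ be odd, $g\in C^{p+2}[0,1]$ and $nh^2\ge1$. For every $T\geq1$,*

$$\max\{1+\log R(w_T),\,D(w_T)\}\le C_1T.$$

*The estimator with weights $w_T$ has variance at most $C/(nh)$ on $[a,b]$, and*

$$ISB\le\begin{cases}Ch^{2p+2}/T,& Th<1,\\ Ch^{2p+4},& Th\ge1.\end{cases}$$

*The constants do not depend on $T$, and depend on $g$ only through bounds for $g^{(p+1)}$ and $g^{(p+2)}$.*

REMARKS:

1) The weights require no knowledge of $g$ or $f$. For $p=1$, $\theta$ solves $M''(\theta)^2=M'(\theta)M'''(\theta)$, where $M$ is the moment generating function of $K$. For the Epanechnikov kernel, $\theta\approx3.27$.

2) There is no conflict with Delicado and del Río's Proposition 4, where $w$ stays fixed as $h\to0$.

## 3. ARBITRARY WEIGHTS

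From now on $p=1$, and we assume that

$$uK(u)\ne(1-u)K(1-u)\quad\text{for some }u\in(0,1).\tag{K}$$

The Epanechnikov, biweight, triweight and tricube kernels satisfy this condition. The next result shows that no weights improve on the order of the trade-off in Proposition 1.

**Proposition 2** *Assume (K), and let $g\in C^2[0,1]$ with $g''\neq0$ throughout $[a,b]$. There are $c,C>0$ with the following property. If $nh\ge C$ and $w$ is any positive function with $h\lambda(w)\le c$, then*

$$|E\hat g(t)-g(t)|\ge ch^2$$

*on a subset of $[a,b]$ of Lebesgue measure at least $c/\lambda(w)$. In particular,*

$$ISB\ \ge\ c^3\,\frac{h^4}{\lambda(w)}.$$

REMARKS:

1) The weights may change arbitrarily between neighboring design points, and may be chosen with full knowledge of $g$ and $f$. Nothing is required of the variance.

2) Restricting to a subinterval cannot increase $R(w)$. Hence every $g\in C^2[0,1]$ that is not affine on $[a,b]$ has $ISB\ge ch^4/(1+\log R)$ when $h(1+\log R)$ is small and $nh$ is large. In that range, a given reduction factor requires weights whose ratio is exponential in the factor, and the maximal bias is always at least of order $h^2$.

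3) The restriction on $h\lambda(w)$ is necessary. With $T=1/h$, Proposition 1 gives $ISB=\mathrm O(h^6)$, whereas $h^4/\lambda(w_T)\ge ch^5$.

4) Condition (K) cannot be omitted. For the triangular kernel, which violates it, the Appendix gives weights with $R\le n^4$ and $ISB=\mathrm O(h^3/n)$.

5) The proof looks at the valleys of a smoothed version of $w$, meaning its approximate local minima. Every valley causes bias of order $h^2$ on a set whose measure is of order $h$. Between valleys the weights must decay exponentially from a single peak, so valleys are frequent unless $\lambda(w)$ is large.

## 4. GLOBAL BEHAVIOR

Let $\mathcal G=\{g\in C^3[0,1]:\ |g''|\le6,\ |g'''|\le6\}$. For $\lambda\ge1$, let $\mathcal W_\lambda$ be the class of positive weights defined by any one of the constraints $1+\log R(w)\le\lambda$, $D(w)\le\lambda$ or $\lambda(w)\le\lambda$.

**Proposition 3** *Let $p=1$ and assume (K). For all large $n$, and uniformly in $\lambda\geq 1$,*

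$$\inf_{h\le h_0}\ \inf_{w\in\mathcal W_\lambda}\ \sup_{g\in\mathcal G}\ IMSE\ \asymp\ \begin{cases}n^{-4/5}\lambda^{-1/5},&1\le\lambda\le n^{4/29},\\ \lambda^{-6},& n^{4/29}\le\lambda\le n^{1/7},\\ n^{-6/7},&\lambda\ge n^{1/7}.\end{cases}$$

REMARKS:

1) Weights with bounded design effect cannot improve the usual rate $n^{-4/5}$. Under the constraint $R(w)\le n^A$, for any fixed $A>0$, the best rate is $n^{-4/5}(\log n)^{-1/5}$.

2) Knowledge of $g$ does not improve the latter rate at bandwidths $h=\mathrm o(1/\log n)$. By Remark 2 of Section 3 and the variance bound (8) below, it is then a lower bound for each individual $g\in C^2[0,1]$ that is not affine on $[a,b]$.

3) In the first regime the zigzag is optimal in order. In the second it is better to oversmooth until a single exponential satisfies the constraint. In the third the constraint no longer matters.

4) The final limit $n^{-6/7}$ reflects a known fact: the equivalent kernel of a local linear fit changes sign at most once, whereas a fourth order kernel must change sign at least twice (Müller, 1985; Sidorenko and Riedel, 1993).

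5) These results concern rates, and make no claim about gains in small samples. We do not know whether Proposition 2 has an analogue for odd $p\ge3$.

## APPENDIX: PROOFS

**Lemma 1** *For odd $p$ there is $\theta>0$ such that the projection of $x^{p+1}$ on the polynomials of degree at most $p$, in $L^2(K(x)e^{\theta x}dx)$, vanishes at $0$. The same holds for $-\theta$.*

Proof. Let $A(\theta)$ be the matrix with entries $\int x^{i+j+1}K(x)e^{\theta x}dx$, $0\le i,j\le p$. Since $A(0)$ is nonzero and has zero trace, it has a negative eigenvalue. For $\theta>0$ and any polynomial $q$ of degree at most $p$,

$$\int xq^2Ke^{\theta x}dx\ \ge\ \tfrac12e^{\theta/2}\int_{1/2}^1q^2K\,dx-\int_{-1}^0q^2K\,dx,$$

so $A(\theta)$ is positive definite for large $\theta$. Therefore it is singular for some $\theta>0$.

A null vector gives a nonzero polynomial $P(x)=xq(x)$ orthogonal to all polynomials of degree at most $p$. It is not orthogonal to itself, so it has degree $p+1$ and can be taken monic. The projection of $x^{p+1}$ is then $x^{p+1}-P(x)$, which vanishes at $0$. Reflection gives the assertion for $-\theta$. □

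**Proof of Proposition 1.**

Clearly $\log R(w_T)\le\theta T$. Let $W$ be the maximum of $w_T$ on $[a,b]$. Each full period, of length $2Th$, inside $[a,b]$ contains an interval of length $h$ on which $w_T\ge e^{-\theta}W$. If $[a,b]$ contains no full period, it still contains one such interval, and then $h>(b-a)/(2T)$. In both cases $w_T\ge e^{-\theta}W$ at a proportion at least $c/T$ of the $n_0$ points. Hence $D(w_T)\le n_0W/\sum w_T(t_i)\le CT$.

Fix $t\in[a,b]$, and put $x_i=(t_i-t)/h$ and $v(x)=w_T(t+hx)/w_T(t)$. On $[-1,1]$ the function $v$ lies between $e^{-\theta}$ and $e^\theta$ and has a bounded Lipschitz constant. Integration by parts and the assumption on the design give

$$S_j:=\frac1{nhf(t)}\sum_ix_i^jK(x_i)v(x_i)=\int x^jK(x)v(x)dx+\mathrm O\Big(h+\frac1{nh}\Big).$$

The remainder is $\mathrm O(h)$ because $nh^2\ge1$. Thus the matrix $S=(S_{i+j})_{0\le i,j\le p}$ has a uniformly bounded inverse, and $\hat g(t)=\sum\ell_iY_i$ with $|\ell_i|\le C/(nh)$ and $\ell_i=0$ for $|x_i|\ge1$. This gives the variance bound. Since polynomials of degree $p$ are reproduced, Taylor's formula gives

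$$E\hat g(t)-g(t)=h^{p+1}\frac{g^{(p+1)}(t)}{(p+1)!}\,(1,0,\ldots,0)\,S^{-1}(S_{p+1},\ldots,S_{2p+1})^{\mathrm T}+\mathrm O(h^{p+2}).$$

The bias is therefore always $\mathrm O(h^{p+1})$. If $(t-h,t+h)$ contains no corner, then $v(x)=e^{\pm\theta x}$, and Lemma 1 shows that the bias is $\mathrm O(h^{p+2})$.

If $Th\ge1$ there are no corners in $(0,1)$. Otherwise there are at most $1/(Th)$, and they affect a set of points $t$ of measure at most $2/T$. In that case also $h^2\le1/T$, and the result follows. □

The lower bounds are proved in units of the bandwidth. For a finite measure $\omega$ on the line, define

$$\nu_t(du)=K(u-t)\,\omega(du),\qquad s_j(t)=\int(u-t)^j\nu_t(du),\qquad B(t)=\frac{s_2^2-s_1s_3}{s_0s_2-s_1^2}.$$

Expanding the integrands shows that

$$\begin{aligned}s_0s_2-s_1^2&=\tfrac12\iint(u-v)^2\,\nu_t(du)\nu_t(dv),\\ s_1s_3-s_2^2&=\tfrac12\iint(u-v)^2(u-t)(v-t)\,\nu_t(du)\nu_t(dv).\end{aligned}\tag{1}$$

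In particular $|B|\le1$. If $m_j=\int(u-z)^j\nu_t(du)$ are the moments about another point $z$, and $\tau=t-z$, then (1) gives

$$B(t)=\frac{\tau m_0(m_3-\tau m_2)+m_2^2-m_1m_3-\tau m_1m_2+\tau^2m_1^2}{m_0m_2-m_1^2}.\tag{2}$$

Finally, put

$$H(x)=\int_{|x|}^\infty yK(y)dy,\qquad G(t)=\int H(u-t)\,\omega(du).$$

The function $H$ is positive exactly on $(-1,1)$ and strictly decreasing on $[0,1]$, and $G'=s_1$. We call $t_0$ an *$\eta$-valley* if $G(t)\ge e^{-\eta}G(t_0)$ whenever $|t-t_0|\le1/2$.

**Lemma 2** *Under (K) there is $\eta>0$, depending only on $K$, with the following property. Suppose that $t_0$ is an $\eta$-valley and that $\omega$ gives positive mass to every subinterval of $[t_0-2,t_0+2]$ of length $1/4$. Then the set $\{t:|t-t_0|<1,\ |B(t)|>\eta\}$ has Lebesgue measure greater than $\eta$.*

Proof. Otherwise there are counterexamples $\omega_k$ for $\eta=1/k$. Translate them and multiply by constants so that $t_0=0$ and $G_k(0)=1$. We pass to subsequences without changing notation.

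Since $B_k\to0$ in measure, we may assume that $B_k(t)\to0$ on a set $\mathcal E$ of full measure in $(-1,1)$. The normalization makes the $\omega_k$ uniformly bounded on compact subsets of $(-1,1)$. So we may assume that they converge vaguely there to a locally finite measure $\omega$, with $\int H\,d\omega\le1$.

Call the endpoint $1$ *light* if the masses of some neighborhood of it stay bounded, and *heavy* if the masses of every neighborhood tend to infinity. Define the same terms for $-1$. We may assume that each endpoint is light or heavy. Every statement below about $1$ has a mirror image about $-1$.

*Step 1: a large mass must be concentrated.* Let $t\in\mathcal E$ and $t<\alpha<\beta<t+1$, and suppose that $\omega_k((t-1,\alpha))$ is bounded. We claim that

$$\min_z\int_{[\alpha,\beta]}(u-z)^2\omega_k(du)=\mathrm O(1).\tag{3}$$

Let $\mu$ be the restriction of $K(u-t)\omega_k(du)$ to $[\alpha,t+1)$. Let $m$ be its mass and $V=\min_z\int(u-z)^2d\mu$, so that $V\le m$. Pairs of points in $[\alpha,t+1)$ contribute $mV$ to the first expression in (1), and at least $(\alpha-t)^2mV$ to the second. The remaining pairs contribute $\mathrm O(1+m)$ to each. Therefore

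$$(\alpha-t)^2mV\le|B_k(t)|\,mV+\mathrm O(1+m).$$

Hence $mV=\mathrm O(1+m)$, which together with $V\le m$ gives $V=\mathrm O(1)$. Since $K(u-t)$ is bounded below on $[\alpha,\beta]$, (3) follows.

If $1$ is heavy and $\alpha<1<\beta$, the minimizers in (3) must tend to $1$. In that case (3) also bounds $\omega_k$ on compact subsets of $[\alpha,\beta]\setminus\{1\}$.

*Step 2: the equation at a heavy endpoint.* If $1$ is heavy, we claim that there is a locally finite measure $\rho$ on $(-1,2)$, equal to $(1-u)^2\omega(du)$ on $(-1,1)$, such that

$$\int(u-t)K(u-t)\,\rho(du)=0,\qquad0<t<1.\tag{4}$$

Step 1, with $t$ close to $1$, shows that the $\omega_k$ are bounded on compact subsets of $(-1,2)\setminus\{1\}$. Let $J=[3/4,5/4]$, and let $z_k$ be the barycenter of $\omega_k$ on $J$. Step 1, with $t\in(1/4,1/2)$, gives $\int_J(u-z_k)^2d\omega_k=\mathrm O(1)$ and $z_k\to1$. We can thus take for $\rho$ a vague limit of $(u-z_k)^2\omega_k(du)$ on $(-1,2)$.

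Fix $t\in\mathcal E\cap(0,1)$ and use (2) with $z=z_k$. Then $\tau\to t-1$, the moments $m_2,m_3$ are bounded, and $m_3-\tau m_2$ tends to the integral in (4). The normalized restrictions of $\omega_k$ to $J$ converge weakly to $\delta_1$, so

$$m_0\sim K(1-t)\,\omega_k(J)\longrightarrow\infty.$$

The same weak convergence, the definition of $z_k$ and the Cauchy–Schwarz inequality give

$$m_1=\mathrm O(1)+\int_J(u-z_k)\{K(u-t)-K(1-t)\}\,\omega_k(du)=\mathrm o(m_0^{1/2}).$$

Thus the numerator in (2) is $\tau m_0(m_3-\tau m_2)+\mathrm o(m_0)$, and the denominator is $\mathrm O(m_0)$. Since $B_k(t)\to0$, equation (4) holds at $t$. By continuity it holds throughout $(0,1)$.

*Step 3: on $(-1,1)$ the limit is a multiple of $\delta_0$.* We first show that

$$\int_{(-1,0)}|u|(1-u)^2K(u)\,d\omega\ \le\ \int_{(0,1)}u(1-u)^2K(u)\,d\omega\ <\ \infty.\tag{5}$$

If $1$ is heavy, let $t\downarrow0$ in (4). Apply Fatou's lemma to the negative part of the integrand and dominated convergence to the positive part. Since $K$ vanishes on $[1,\infty)$, this gives (5).

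If $1$ is light, we may assume vague convergence on $(-1,1+\delta)$ for some $0<\delta\le1/2$. We still write $\omega$ for the limit, and use it to define $G$ and $s_j$ on $(0,\delta)$. Passing to the limit and using continuity in $t$, we obtain

$$s_2(t)^2=s_1(t)s_3(t),\qquad G(t)\ \ge\ 1\ \ge\ \int H\,d\omega=G(0+),\qquad0<t<\delta.\tag{6}$$

The last equality uses monotone convergence on $(-1,0]$ and dominated convergence elsewhere. By the mean value theorem there are arbitrarily small $t>0$ with $s_1(t)=G'(t)\ge0$.

At these points $s_1-2s_2+s_3\ge0$. Indeed, this expression equals $(s_1-s_2)^2/s_1$ if $s_1>0$, while $s_1=0$ forces $s_2=0$ and then $s_3=0$. In other words,

$$\int(u-t)\{1-(u-t)\}^2K(u-t)\,\omega(du)\ge0.$$

Letting $t\downarrow0$ along these points, as in the heavy case, gives (5).

Adding (5) to its mirror image yields

$$\int_{(-1,1)}|u|(1+|u|)^2K(u)\,d\omega\ \le\ \int_{(-1,1)}|u|(1-|u|)^2K(u)\,d\omega\ <\ \infty.$$

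Therefore $\omega=\gamma\delta_0$ on $(-1,1)$ for some $\gamma\ge0$.

*Step 4: both endpoints are heavy.* Suppose that $1$ is light. By (6), $\gamma H(0)=G(0+)=1$, so $\gamma>0$. For $0<t<\delta$ we have $G(t)\ge1>\gamma H(t)$, and hence

$$\kappa_t:=\int_{[1,1+t)}K(u-t)\,\omega(du)>0.$$

Separating in (1) the pairs that contain $0$ from those inside $[1,1+t)$, we find

$$s_1s_3-s_2^2\ \le\ -\gamma K(t)\,t(1-t)\,\kappa_t+\tfrac12t^2\kappa_t^2.$$

Since $\kappa_t$ stays bounded as $t\downarrow0$, the right side is negative for small $t$. This contradicts (6).

*Step 5: two heavy endpoints contradict (K).* Divide $\omega_k$ by $\omega_k([-3/4,3/4])$, which is positive and bounded above. This leaves $B_k$ unchanged and both endpoints heavy. Apply Step 1 with $t\in(1/4,1/2)$ and $[\alpha,\beta]=J$, and also its mirror image. It follows that the new measures are bounded on compact subsets of $(-1,1)$. A vague limit $\omega$ gives mass at least $1$ to $[-3/4,3/4]$.

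Step 2 and the heavy case of Step 3 did not use the valley condition, so they apply to the new sequence. Hence $\omega=\gamma\delta_0$ with $\gamma\ge1$, and (4) becomes

$$\gamma\,tK(t)=\int_{[1,2)}(u-t)K(u-t)\,\rho(du),\qquad0<t<1.$$

As $t\uparrow1$ the left side tends to $0$, so Fatou's lemma gives $\rho((1,2))=0$. Thus

$$\gamma\,tK(t)=\rho(\{1\})\,(1-t)K(1-t),\qquad0<t<1.$$

Taking $t=1/2$ shows that $\rho(\{1\})=\gamma$, in contradiction with (K). □

**Proof of Proposition 2.**

Take $\omega=\sum_iw(t_i)\delta_{t_i/h}$, and let $\eta$ be as in Lemma 2. We use Jacobi's (1841) representation of least squares, a consequence of Cramer's rule and the Cauchy–Binet formula. It states that a line fitted with weights $k_i$ is the average of the lines through pairs of data points, with weights proportional to $k_ik_j(t_i-t_j)^2$.

The line through $(t_i,g(t_i))$ and $(t_j,g(t_j))$ has error $-\frac12(t_i-t)(t_j-t)g''(\xi)$ at $t$, where $|\xi-t|\le h$ if both points are in the window. So (1) gives, whatever the weights,

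$$\Big|E\hat g(t)-g(t)-\frac{h^2}2g''(t)B(t/h)\Big|\le\frac{h^2}2\sup_{|\xi-t|\le h}|g''(\xi)-g''(t)|.\tag{7}$$

Since $h\le h\lambda(w)$ is small, it suffices to prove that $|B|>\eta$ on a subset of $I=[a/h,b/h]$ of measure at least $c/(h\lambda(w))$.

Partition $I$ into consecutive blocks of a common length between $1/4$ and $1/2$, with centers $y_k$ and masses $M_k$. The number of blocks is of order $1/h$. Each contains a number of rescaled design points of order $nh$, so $M_j/M_k\le CR(w)$ for all $j,k$. Mark the blocks that contain an $\eta$-valley, and let $N$ be their number. The unmarked blocks form at most $N+1$ runs of consecutive blocks.

Consider one run, and let $j$ index a block of greatest mass in it. Let $k$ index another block of the run with $d=|y_k-y_j|\ge2$, and put $y=(y_j+y_k)/2$. Choose $t_0$ to minimize

$$\log G(t)+\eta|t-y|$$

on the segment between $y_j$ and $y_k$. If $t_0$ were at distance at least $1/2$ from both ends, it would be an $\eta$-valley inside the run. So it is within $1/2$ of an end, and therefore

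$$G(t_0)\ge H(3/4)M_k,\qquad|t_0-y|\ge(d-1)/2.$$

The interval $(y-1,y+1)$ lies inside the run, so $G(y)\le CM_j$. Minimality gives $G(t_0)e^{\eta|t_0-y|}\le G(y)$. Consequently

$$M_k\le Ce^{-\eta|k-j|/8}M_j.$$

After enlarging $C$, this holds for every block of the run. We use it in two ways.

First, the run has at most $C(1+\log R(w))$ blocks. Counting all the blocks gives

$$1/h\le C(N+1)(1+\log R(w)).$$

Second, the run has mass at most $CM_j$. Let $U$ be the union of the marked blocks and one block of greatest mass from each run. Then $\omega(I)\le C\omega(U)$, and $U$ contains at most $C(N+1)nh$ design points. The Cauchy–Schwarz inequality gives

$$\Big(\sum_{t_i\in[a,b]}w(t_i)\Big)^2\le C(N+1)\,nh\sum_{t_i\in[a,b]}w(t_i)^2.$$

Since $n_0\asymp n$, this means that $1/h\le C(N+1)D(w)$.

Together the two bounds show that $N+1\ge c/(h\lambda(w))$. Choose one valley in each marked block, and discard those, at most ten, within distance $1$ of an end of $I$. Lemma 2 applies to the others because $nh$ is large. Any point is within distance $1$ of at most ten chosen valleys. Hence $|B|>\eta$ on a subset of $I$ of measure at least $\eta(N-10)/10$. This is at least $c/(h\lambda(w))$ when $h\lambda(w)$ is small enough. □

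**Lemma 3** *Let $p=1$. For any positive weights, the integrated squared biases for $g(t)=t^2$ and $g(t)=t^3$ have sum at least $ch^6$.*

Proof. Keep $\omega$ and $I$ as above. Divide any subinterval of $I$ of length $1/2$ into six equal blocks. Let $J$ be a block of least mass, and take $t$ in its middle half. Write $x=u-t$.

The two other blocks whose indices have the same parity as that of $J$ are separated from $J$ and from each other. Thus any affine function $L$ satisfies $|L|\ge c\max_{|x|\le1}|L|$ throughout one of them. That block has mass at least $\omega(J)$, and $x^2K(x)\ge c$ on it. Hence $\int_JL^2d\nu_t\le C\int x^2L^2d\nu_t$. Outside $J$ we have $|x|\ge1/48$, so

$$\int L^2d\nu_t\le C\int x^2L^2d\nu_t.$$

With $L=1$ this gives $|s_1|\le s_0\le Cs_2$. Now take $L=s_2-s_1x$, and put $\Delta=s_0s_2-s_1^2$ and $B^*=\int x^3L\,d\nu_t/\Delta$. The two integrals in the last display equal $s_2\Delta$ and $(s_2B-s_1B^*)\Delta$. It follows that $|B|+|B^*|\ge c$, and this holds on a fixed proportion of $I$.

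On the original scale, the two biases are $h^2B(t/h)$ and $3th^2B(t/h)+h^3B^*(t/h)$. The sum of their squares is at least $ch^6(B^2+B^{*2})$, which proves the lemma. □

**Proof of Proposition 3.**

The coefficients of the $Y_i$ in $\hat g(t)$ sum to $1$, and at most $C(nh+1)$ of them are nonzero. Therefore

$$V(\hat g(t))\ge\frac c{nh+1}.\tag{8}$$

For the lower bound we may thus assume that $nh$ is large. Both $t^2$ and $t^3$ belong to $\mathcal G$, so Lemma 3 gives

$$\sup_{\mathcal G}IMSE\ \ge\ c\Big(h^6+\frac1{nh}\Big)\ \ge\ cn^{-6/7}.$$

Let $c_0$ be the constant $c$ of Proposition 2 for $g(t)=t^2$. If $h\lambda>c_0$, the first inequality above also gives the lower bound $c\lambda^{-6}$. If $h\lambda\le c_0$, Proposition 2 gives

$$\sup_{\mathcal G}IMSE\ \ge\ c\Big(\frac{h^4}\lambda+\frac1{nh}\Big)\ \ge\ cn^{-4/5}\lambda^{-1/5}.$$

Hence the risk is at least a constant times

$$\max\big\{n^{-6/7},\ \min(n^{-4/5}\lambda^{-1/5},\,\lambda^{-6})\big\},$$

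which is the stated rate.

For the upper bound, suppose first that $\lambda\le n^{4/29}$, and take $h=(\lambda/n)^{1/5}$. If $\lambda<C_1$, constant weights give the usual bound $Cn^{-4/5}$, which suffices. Otherwise use $w_T\in\mathcal W_\lambda$ with $T=\lambda/C_1$. Then $Th<1$ for large $n$, and Proposition 1 gives

$$IMSE\le C\Big(\frac{h^4}\lambda+\frac1{nh}\Big)\le Cn^{-4/5}\lambda^{-1/5}.$$

If $\lambda>n^{4/29}$, put $\lambda'=\min(\lambda,n^{1/7})$, $T=\lambda'/C_1$ and $h=1/T$. Proposition 1 now gives $IMSE\le C(\lambda'^{-6}+\lambda'/n)\le C\lambda'^{-6}$. □

**The example in Remark 4 of Section 3.**

Let $K(x)=(1-|x|)_+$, $t_i=i/n$ and $g(t)=t^2$. Take $h\asymp n^{-1/5}$ with $nh$ an integer, and put $\varepsilon=1/(nh)$. Give the rescaled design points weight $1$ at the even integers, weight $\varepsilon^{-2}/2$ at distance $\varepsilon$ from the odd integers, and weight $\varepsilon^2$ elsewhere. Then $R\le n^4$.

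For $\varepsilon<t<1-\varepsilon$, the moments about $z=1$ satisfy

$$m_0\ge1/\varepsilon,\qquad m_1=\mathrm O(1),\qquad m_2=1+\mathrm O(\varepsilon),\qquad m_3=t-1+\mathrm O(\varepsilon).$$

So (2) gives $B(t)=\mathrm O(\varepsilon)$. This computation concerns the periodic pattern on the whole line, which is symmetric about every integer. It therefore applies at every point of $I$ farther than $\varepsilon$ from the integers. Elsewhere $|B|\le1$. By (7), $ISB=\mathrm O(h^4\varepsilon)=\mathrm O(h^3/n)$. □

## BIBLIOGRAPHY

Boroumand, F., Shakeri, M. T., Kordzakhia, N., Salehi, M. and Doosti, H. (2021). "Tilted nonparametric regression function estimation". arXiv:2102.02381.

Cheng, M.-Y., Choi, E., Fan, J. and Hall, P. (2000). "Skewing methods for two-parameter locally parametric density estimation". *Bernoulli*, **6**, 169–182.

Choi, E. and Hall, P. (1998). "On bias reduction in local linear smoothing". *Biometrika*, **85**, 333–345.

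Delicado, P. and del Río, M. (1997). "Weighted nonparametric regression". *Commun. Statist.-Theory and Meth.*, **26**. Also Economics Working Paper 164, Universitat Pompeu Fabra.

Einbeck, J. and Augustin, T. (2009). "On design-weighted local fitting and its relation to the Horvitz-Thompson estimator". *Statistica Sinica*, **19**, 103–123.

Hall, P. and Turlach, B. A. (1999). "Reducing bias in curve estimation by use of weights". *Comput. Statist. Data Anal.*, **30**, 67–86.

Jacobi, C. G. J. (1841). "De formatione et proprietatibus determinantium". *J. Reine Angew. Math.*, **22**, 285–318.

Kish, L. (1965). *Survey Sampling.* Wiley, New York.

Müller, H.-G. (1985). "On the number of sign changes of a real function". *Period. Math. Hungar.*, **16**, 209–213.

Sidorenko, A. and Riedel, K. S. (1993). "Sufficient conditions for a linear estimator to be a local polynomial regression". arXiv:1803.06050.
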